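# A Nearly Minimax Local Estimator for Martingale Moment Restrictions with a Known Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimax probability of missing a mean by more than $t\sigma/\sqrt n$ on either given side, when the errors are martingale differences with conditional variance at most a known $\sigma^2$. For every $t>0$ we give asymptotic upper and lower bounds that differ by at most 7.5%. Both lie strictly above the Gaussian value $\Phi(-t)$, and both are at most $1.3\,\Phi(-t)$. In finite samples the minimax probability is found exactly for $t^2\le1/2$, and within a factor of two for all $t$. At 95% confidence the best asymptotic half-width lies between $2.02$ and $2.05$ times $\sigma/\sqrt n$. The Gaussian constant is $1.96$ and Catoni's is $2.72$. The estimator is randomized and depends on $t$. Its guarantee extends to monotone scalar moment functions, which need not be continuous.

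## 1 Introduction

A moment restriction describes a large family of probability measures. In time series the restriction is usually conditional,
$$\mathbb E[m_i(\theta_0)\mid\mathcal F_{i-1}]=0,\qquad \operatorname{Var}[m_i(\theta_0)\mid\mathcal F_{i-1}]\le\sigma^2 ,$$
and the basic example is $m_i(\theta)=X_i-\theta$. Local asymptotic theory replaces this family by a Gaussian shift. In that experiment the best estimator exceeds $\theta_0+t\sigma/\sqrt n$ with probability $\Phi(-t)$, where $\Phi$ is the standard normal distribution function.

Gao (2014) proposes to reach the Gaussian bound without the usual regularity conditions, by localizing Empirical Likelihood (EL). His argument, given for i.i.d. data, places the likelihood ratio in an infinitely divisible family. It then uses the Hellinger affinity to pass from Poisson to Gaussian measures. One of his simulations applies the resulting estimator to an interest rate model whose martingale errors contain rare, very large shocks.

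Shocks of size $\sqrt n$ and probability $1/n$ are compatible with a variance bound, and their limit is Poisson. This raises a question. Does any estimator retain the Gaussian bound uniformly over such data, and if none does, how much is lost?

The paper makes two contributions. The first is an estimator whose worst-case error probability is asymptotically at most $1.3\,\Phi(-t)$ for every $t>0$. It comes with an explicit bound for every sample size. The estimator passes once through the data for each trial value of $\theta$, updating one local parameter, and it uses no derivative of the moment function.

The second contribution is a lower bound that asymptotically matches the upper bound within a factor of $1.075$ at every $t$. It shows that the Gaussian bound on the two one-sided errors is unattainable at every confidence level. The experiment behind this bound is Gaussian for the first part of the sample and Poisson for the rest. The estimator changes its update rule at asymptotically the same point.

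The closest earlier result is that of Catoni (2012, Proposition 2.4). For i.i.d. data with known variance, his estimator has one-sided error probabilities at most $\delta$ at the half-width
$$\sigma\sqrt{\frac{2\log(1/\delta)}{n-2\log(1/\delta)}}.\tag{1.1}$$
Wang and Ramdas (2023) extend the method to martingale differences. Asymptotically (1.1) corresponds to the error probability $e^{-t^2/2}$, which exceeds $\Phi(-t)$ by a factor of at least $t\sqrt{2\pi}$. Lee and Valiant (2020) obtain the same leading constant as $\delta\to0$ without knowing the variance. Van Parys and Zwart (2026) recover it by convex analysis. Ramdas and Martinez-Taboada (2026) construct finite-sample intervals whose random width approaches the Gaussian width under each fixed i.i.d. law. Here the width is fixed in advance and the guarantee is uniform over the model.

Several ingredients have precedents.

- The equal-tailed criterion, and the passage from monotone randomized tests to an estimator, follow Huber (1968).
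- The two i.i.d. lower bounds in Theorem 1(i) use known pairs of laws. See Devroye et al. (2016), Nishiyama (2020), and Degenne and Mathieu (2024).
- Multilinear polynomials have second moments that depend on only two moments of their inputs, as in Mossel et al. (2010). Binary symmetric channels are extremal for $\chi^2$-type criteria, as in Roozbehani and Polyanskiy (2019). Both facts motivate our first update.
- For bounded variables, Talagrand (1995) and Bentkus (2004) recover the factor missing from exponential tail bounds. Voráček and Orabona (2025) let multipliers depend on the number of remaining observations.

Section 2 sets out the model. Section 3 gives the lower bounds. Section 4 constructs the estimator and states the minimax theorem. Section 5 reports numerical values and Section 6 concludes. All proofs are in the Appendix.

## 2 Moment Restrictions and Minimax Risk

Let $\mathcal M_n$ be the family of laws of $(X_1,\dots,X_n)$ for which, for some $\theta\in\mathbb R$ and all $i$,
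$$\mathbb E[X_i\mid X_1,\dots,X_{i-1}]=\theta,\qquad\operatorname{Var}[X_i\mid X_1,\dots,X_{i-1}]\le\sigma^2\quad\text{a.s.}$$
Throughout, $\sigma$ is known, $t>0$, and
$$\varepsilon=t/\sqrt n,\qquad \eta=\varepsilon/\sqrt{1+\varepsilon^2},\qquad \ell=\operatorname{artanh}\eta .$$
Thus $\cosh\ell=\sqrt{1+\varepsilon^2}$. The equal-tailed and two-sided minimax risks are
$$R_n(t)=\inf_T\sup_{P\in\mathcal M_n}\max\{P(T>\theta+\sigma\varepsilon),\,P(T<\theta-\sigma\varepsilon)\},$$
$$R_n^{(2)}(t)=\inf_T\sup_{P\in\mathcal M_n}P(|T-\theta|>\sigma\varepsilon).$$
The infima run over randomized estimators with values in $[-\infty,\infty]$. Neither risk depends on $\sigma$, and $R_n^{(2)}\le2R_n$. We write $R_n^{\rm iid}$ for the first risk when the supremum is restricted to i.i.d. laws.

In this model the EL estimator is the sample mean. Its worst-case error probability is of order $t^{-2}$ for large $t$ and $n$ (Catoni, 2012, Proposition 6.2). The dual form of EL is more useful for our purpose. It consists of products of factors $1+\lambda^Tm_i(\theta)$ (Owen, 2001), and each factor keeps conditional mean one when $\lambda$ depends on the past. With restrictions on the mean and the variance, the factors are quadratics in the new observation. Our construction amounts to choosing these quadratics locally.

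The upper bound holds under the following condition.

**Condition 1.** The real random variables $m_i(\theta)$, $\theta\in\mathbb R$, are adapted to a filtration $(\mathcal F_i)$. For some $r>0$, the following hold almost surely for all $i\le n$.

(i) The function $\theta\mapsto m_i(\theta)$ is nonincreasing.

(ii) $\mathbb E[m_i(\theta_0+r)\mid\mathcal F_{i-1}]\le-\sigma\varepsilon$ and $\mathbb E[m_i(\theta_0-r)\mid\mathcal F_{i-1}]\ge\sigma\varepsilon$.

(iii) $\operatorname{Var}[m_i(\theta_0\pm r)\mid\mathcal F_{i-1}]\le\sigma^2$.

Part (i) allows jumps in $\theta$. Part (ii) is an identification condition at two points, and (iii) is the only restriction on the tails. Every law in $\mathcal M_n$ satisfies the condition with $m_i(\theta)=X_i-\theta$ and $r=\sigma\varepsilon$.

## 3 Gaussian and Poisson Experiments

### 3.1 Lower Bounds from a Change of Experiment

Let $S_j$ be a sum of $j$ independent signs. The signs have mean $0$ under $\mathbb E$ and mean $\pm\eta$ under $\mathbb E_\pm$. The likelihood ratios with respect to fair signs are
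$$(1+\varepsilon^2)^{-j/2}e^{\pm\ell S_j}.\tag{3.1}$$
The error probability of a majority vote among $n$ biased signs, with ties broken at random, is
$$D_n(t)=\tfrac12(1+\varepsilon^2)^{-n/2}\,\mathbb Ee^{-\ell|S_n|}.$$

Let $Z$ be standard normal. Put $h(y)=(1+y^2)/2$ for $|y|\le1$ and $h(y)=|y|$ otherwise. For $t^2\le1/2$ define $L(t)=U(t)=e^{-t^2}/2$. For $s=t^2-1/2\ge0$ define
$$L(t)=\tfrac12e^{-s/2}\,\mathbb Ee^{-h(\sqrt sZ)},\qquad U(t)=\tfrac12e^{-(s+1)/2}\,\mathbb E\operatorname{sech}(\sqrt sZ).\tag{3.2}$$

**Theorem 1.**

(i) *For all $n$ and $t$,* $\;R_n^{\rm iid}(t)\ge\max\{D_n(t),\ \tfrac12(1+t^2/n)^{-n}\}$.

(ii) *For all $t$,* $\;\liminf_nR_n(t)\ge L(t)$.

(iii) *For $s=t^2-1/2>0$,* $\;\liminf_nR_n^{(2)}(t)\ge2L(t)-2\Phi(-2\sqrt s)$.

*Remark 1.* For $t^2>1/2$, the laws used in (ii) and (iii) are Gaussian until a fraction $1/(2t^2)$ of the sample remains. The remaining observations equal one value, determined by the past, except for rare large shocks that restore the mean. If no shock occurs, two competing values of $\theta$ remain hard to distinguish. These laws depend on $n$ and are neither independent nor stationary. The theorem therefore does not conflict with efficiency results at a fixed law.

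### 3.2 Comparison with the Gaussian Bound

**Proposition 1.**

(i) *For all $t>0$,* $\;L(t)\le U(t)\le1.075\,L(t)$.

(ii) *For all $t>0$,* $\;L(t)>\Phi(-t)$. *For $t^2\ge1/2$,* $\;L(t)\ge1.138\,\Phi(-t)$.

(iii) *For all $t>0$,* $\;U(t)\le1.3\,\Phi(-t)$.

*Remark 2.* The Hellinger affinity does not decide which experiment is harder. The Gaussian pair with means $\pm t$ has affinity $e^{-t^2/2}$ and testing error $\Phi(-t)$. The Poisson limit of the rare-shock pair has the smaller affinity $e^{-t^2}$. Yet its testing error $e^{-t^2}/2$ is the larger one when $t$ is small. With dependent errors, the Poisson pair can be saved for the end of the sample, where little information remains to be collected. Its effect then persists at every confidence level.

## 4 Local Estimation

The estimator treats the last $q$ observations differently from the first $n-q$. Call an integer $0\le q\le n-1$ *admissible* if $q=0$ or $(q+1)\varepsilon^2\le1/2$.

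For the first part of the sample the local parameter is $y\in[-\infty,\infty]$. Let $\psi(y)=1/(1+e^{-2y})$ and
$$\alpha_j(y)=\mathbb E_-\,\psi(y+\ell S_j)^2,\qquad\beta_j(y)=\mathbb E_+\{1-\psi(y+\ell S_j)\}^2 .$$
The function $\alpha_j$ is continuous and strictly increasing from $0$ to $1$, and $\beta_j(y)=\alpha_j(-y)$. With $\xi=x/\sqrt{1+\varepsilon^2}$, put
$$g(y,x)=\frac{1+\xi}2\,\psi(y+\ell)+\frac{1-\xi}2\,\psi(y-\ell),\qquad\bar g=\min\{1,\max\{0,g\}\}.$$

For the second part the local parameter is $z\in[0,1]$. Write
$$a=2\varepsilon(1-z),\quad b=2\varepsilon z,\quad\tilde a=\frac a{1+a^2},\quad\tilde b=\frac b{1+b^2},\quad w=\frac{\tilde b}{\tilde a+\tilde b},$$
and define
$$A_k(z)=\frac w{(1+a^2)^k},\qquad B_k(z)=\frac{1-w}{(1+b^2)^k},$$
$$u_k(z,x)=\sqrt{A_k(z)}\;\frac{1+a(x+\varepsilon)}{1+a^2},\qquad v_k(z,x)=\sqrt{B_k(z)}\;\frac{1+b(\varepsilon-x)}{1+b^2}.$$
When $\varepsilon^2\le1/2$, Lemma 1 in Appendix B shows that $A_k$ is continuous and strictly increasing from $0$ to $1$. Also $B_k(z)=A_k(1-z)$.

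**Definition.** For admissible $q$, the local estimator is constructed in four steps.

*Step 1.* For a trial value $\theta$, put $x_i=m_i(\theta)/\sigma$ and start from $y=0$.

*Step 2.* For $i=1,\dots,n-q$, let $j=n-q-i$ and $x=x_i$. Replace $y$ by the solution $y'$ of
$$\alpha_j(y')=\mathbb E_-\,\bar g(y+\ell S_j,x)^2.\tag{4.1}$$

*Step 3.* Let $c=2(1+\varepsilon^2)^{-q}$. If $q=0$, put $p(\theta)=\min\{1,c\,\psi(y)^2\}$. Otherwise let $z$ solve $A_q(z)=\min\{1,c\,\psi(y)^2\}$. For $i=n-q+1,\dots,n$, let $k=n-i$ and $x=x_i$. Replace $z$ by $z'$, where $z'=z$ if $z\in\{0,1\}$, and otherwise
$$\sqrt{A_k(z')}=u_k(z,x)_+\ \text{ if }x\le\varepsilon(1-2z),\qquad\sqrt{B_k(z')}=v_k(z,x)_+\ \text{ if }x\ge\varepsilon(1-2z).\tag{4.2}$$
After the last observation put $p(\theta)=A_0(z)$.

*Step 4.* Draw an independent uniform variable $V$ on $(0,1)$ and set
$$T_n=\sup\{\theta:p(\theta)>V\},\qquad\sup\emptyset=-\infty .$$

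**Steps 1 and 2.** The number $2y$ plays the role of the log odds that $\theta_0$ lies above $\theta$. For an observation equal to $\pm\sqrt{1+\varepsilon^2}$, the update is Bayes' rule, $y'=y\pm\ell$. Other observations are handled by linear interpolation and extrapolation. The criterion is quadratic, so two moments control its expectation.

**Steps 3 and 4.** Passing directly from a quadratic criterion to an error probability costs the factor $c=2$. Step 3 lowers this cost by using the rule suited to rare shocks. The result $p(\theta)$ is the rejection probability of a randomized test, and Step 4 inverts the tests. Inversion preserves their error bounds because both updates preserve order.

**Proposition 2.** *Let $j\ge0$, and for (4.2) let $(k+1)\varepsilon^2\le1/2$. The updates (4.1) and (4.2) are nondecreasing in both the local parameter and $x$. If $x$ is random with variance at most one, then*
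$$\mathbb E\,\alpha_j(y')\le\alpha_{j+1}(y),\quad\mathbb E\,A_k(z')\le A_{k+1}(z)\qquad\text{when }\mathbb Ex\le-\varepsilon,$$
$$\mathbb E\,\beta_j(y')\le\beta_{j+1}(y),\quad\mathbb E\,B_k(z')\le B_{k+1}(z)\qquad\text{when }\mathbb Ex\ge\varepsilon.$$

**Theorem 2.** *Under Condition 1, for every $n$, $t$ and admissible $q$,*
$$\max\{P(T_n>\theta_0+r),\,P(T_n<\theta_0-r)\}\le U_{n,q}(t):=\frac{\mathbb E\operatorname{sech}(\ell S_{n-q})}{2(1+t^2/n)^{(n+q)/2}} .$$
*If $t$ is fixed and $q$ is the largest admissible integer, then $U_{n,q}(t)\to U(t)$.*

*Remark 3.* Replacing $V$ by $1/2$ gives a nonrandomized estimator. By Markov's inequality applied to $p$ and $1-p$, its error bound is $2U_{n,q}(t)$.

The preceding results combine into the minimax theorem.

**Theorem 3.**

(i) *For all $n$ and $t$,* $\;D_n(t)\le R_n^{\rm iid}(t)\le R_n(t)\le2D_n(t)$.

(ii) *For all $n$ and $t^2\le1/2$,* $\;R_n^{\rm iid}(t)=R_n(t)=\tfrac12(1+t^2/n)^{-n}$.

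(iii) *For every $t>0$,*
$$\Phi(-t)<L(t)\le\liminf_nR_n(t)\le\limsup_nR_n(t)\le U(t)\le\min\{1.075\,L(t),\ 1.3\,\Phi(-t)\}.$$

(iv) *Consider random vectors $X_i$ with conditional mean $G\theta$, $\theta\in\mathbb R^d$, and conditional covariance at most $\Omega$. Let $G$ be known and of full column rank, and let $\Omega$ be known and positive definite. For $\gamma\ne0$ put $\sigma^2=\gamma^T(G^T\Omega^{-1}G)^{-1}\gamma$. The two minimax risks for estimating $\gamma^T\theta$ within $t\sigma/\sqrt n$ equal $R_n(t)$ and $R_n^{(2)}(t)$.*

The variance in (iv) is the efficiency bound of Chamberlain (1987) evaluated at $\Omega$. In these possibly overidentified models it remains the correct scale, while the normal tail has to be replaced by $R_n$.

## 5 Numerical Values

Integration in (3.2) gives, for $s>0$,
$$L(t)=\Phi\Big(-\frac{1+s}{\sqrt s}\Big)+\frac{e^{-(1+s)/2}}{\sqrt{1+s}}\Big\{\Phi\big(\sqrt{1+1/s}\,\big)-\frac12\Big\}.$$
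The value $U(t)$ is a one-dimensional integral. Table 1 evaluates these formulas and involves no simulation. The column "Too short" uses Theorem 1(iii), so it applies even to estimators with unequal tails.

**Table 1.** Asymptotic half-widths in units of $\sigma/\sqrt n$. The corresponding bounds on the two-sided error are in parentheses.

| Coverage | Gaussian | Too short | Sufficient | Catoni |
|---|---|---|---|---|
| 90% | 1.645 | 1.71 (0.1007) | 1.75 (0.0985) | 2.448 |
| 95% | 1.960 | 2.02 (0.0504) | 2.05 (0.0496) | 2.716 |
| 99% | 2.576 | 2.62 (0.01017) | 2.65 (0.00987) | 3.255 |
| 99.9% | 3.291 | 3.32 (0.00104) | 3.35 (0.00099) | 3.899 |

In particular, for large $n$, no estimator makes $\pm2\sigma/\sqrt n$ a 95% interval over $\mathcal M_n$, whereas $\pm2.05\,\sigma/\sqrt n$ suffices. At this level Catoni's bound needs about 75% more observations for the same width.

The gain is already present in moderate samples. By inequality (B.2), 95% coverage holds with $t=2.09$ for $n=100$, using $q=10$. It holds with $t=2.06$ for $n=1000$, using $q=116$. Formula (1.1) gives $2.82$ and $2.73$.

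## 6 Conclusion

Under a known bound on the conditional variance, rare large shocks make the Gaussian equal-tailed bound unattainable at every confidence level. The loss is small. Asymptotically, a local estimator comes within a factor of $1.3$ of the Gaussian error probability and within a factor of $1.075$ of the minimax one.

We have not determined the exact minimax risk for $t^2>1/2$. For i.i.d. data the upper bound applies unchanged, but Theorem 1(iii) does not. The results here and the Gaussian lower bound place the i.i.d. constant at 95% between $1.96$ and $2.05$. Adaptation to an unknown variance is not treated.

## Appendix A. Proof of Theorems

By scaling we take $\sigma=1$, except in Theorem 3(iv).

### Proof of Theorem 1

Fix $t'>t$. In this proof, $\varepsilon$, $\eta$ and $\ell$ are computed from $t'$. Every bound obtained is continuous in $t'$, and we let $t'\downarrow t$ at the end.

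Let $P_\pm\in\mathcal M_n$ have means $\pm\varepsilon$. The event $\{T\ge0\}$ is an upper error under $P_-$, and $\{T<0\}$ is a lower error under $P_+$. The larger of the two error probabilities is therefore at least
$$\tfrac12\int\min(dP_-,dP_+).\tag{A.1}$$

For $d\ne0$, let $Q_{\theta,d}$ put mass $1/(1+d^2)$ at $\theta+d$ and the remaining mass at $\theta-1/d$. This law has mean $\theta$ and variance one. Let $Q_{\theta,0}$ be the point mass at $\theta$.

(i) Take i.i.d. observations equal to $\sqrt{1+\varepsilon^2}$ times a sign of mean $\pm\eta$. They have mean $\pm\varepsilon$ and variance one. By (3.1), the bound (A.1) equals $D_n(t')$.

Next take i.i.d. observations from $Q_{-\varepsilon,\varepsilon}$ or $Q_{\varepsilon,-\varepsilon}$. Under both laws the sample is identically zero with probability $(1+\varepsilon^2)^{-n}$. This gives the second bound.

(ii) For $t^2\le1/2$ use (i). Otherwise let
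$$q=\lfloor1/(2\varepsilon^2)\rfloor<n,\qquad s_n=(n-q)\varepsilon^2\to t'^2-1/2 .$$
Under the parameter $\theta=\pm\varepsilon$, draw the first $n-q$ observations independently from $N(\theta,1)$. Put
$$Y=\varepsilon\sum_{i\le n-q}X_i,\qquad\bar Y=\max\{-1,\min\{1,Y\}\},\qquad x^*=-\varepsilon\bar Y .$$
Given these observations, draw the last $q$ independently from $Q_{\theta,x^*-\theta}$. The resulting laws $P_\pm$ belong to $\mathcal M_n$.

Restrict $P_\pm$ to the event that the last $q$ observations all equal $x^*$. With respect to $N(0,1)^{\otimes(n-q)}$, the restricted laws have densities
$$e^{\pm Y-s_n/2}\{1+\varepsilon^2(1\pm\bar Y)^2\}^{-q}\ \ge\ e^{-s_n/2}\exp\{\pm Y-(1\pm\bar Y)^2/2\}.$$
For $|Y|\le1$, both exponents in braces equal $-(1+Y^2)/2$. For $|Y|>1$, the smaller is $-|Y|$. Both densities are thus at least $e^{-s_n/2-h(Y)}$.

Under the reference measure $Y$ is $N(0,s_n)$. Hence (A.1) is at least $\frac12e^{-s_n/2}\mathbb Ee^{-h(\sqrt{s_n}Z)}$, which tends to $L(t')$.

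(iii) Use the parameters $\theta_j=2j\varepsilon$, $j\in\mathbb Z$, with the same Gaussian first part. Let $\bar X$ be the mean of that part. If $\bar X\in[\theta_j,\theta_{j+1})$, let $c_j$ be the midpoint of this interval and put
$$Y=(n-q)\varepsilon(\bar X-c_j),\qquad x^*=c_j-\varepsilon\bar Y .$$
Under each parameter $\theta$, draw the last $q$ observations from $Q_{\theta,x^*-\theta}$. Write $P_j$ for the law with parameter $\theta_j$.

Let $E_j$ be the event that $\bar X\in[\theta_j,\theta_{j+1})$ and the last $q$ observations equal $x^*$. These events are disjoint. The calculation in (ii), translated by $c_j$, gives
$$\int_{E_j}\min(dP_j,dP_{j+1})\ge\omega_n:=e^{-s_n/2}\,\mathbb E\big[e^{-h(\sqrt{s_n}Z)};\,|Z|<\sqrt{s_n}\big].$$
No value of $T$ is within $t/\sqrt n$ of both $\theta_j$ and $\theta_{j+1}$. With $W_j=\{|T-\theta_j|>t/\sqrt n\}$, it follows that
$$P_j(W_j\cap E_j)+P_{j+1}(W_{j+1}\cap E_j)\ge\omega_n .$$
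Summing over $j=1,\dots,J$ gives $(J+1)\sup_jP_j(W_j)\ge J\omega_n$. Letting $J\to\infty$ gives $R_n^{(2)}(t)\ge\omega_n$.

Finally, $h(y)\ge|y|$ and
$$e^{-s/2}\,\mathbb E\big[e^{-\sqrt s|Z|};\,|Z|\ge\sqrt s\big]=2\Phi(-2\sqrt s).$$
This bounds the part of the expectation omitted from $\omega_n$ and proves (iii). ∎

### Proof of Theorem 2

By Condition 1(i), every $x_i$ is nonincreasing in $\theta$. By Proposition 2, the updates preserve order. So does the passage from $y$ to $z$ in Step 3. Hence $p$ is nonincreasing. It follows that $T_n$ is measurable and that
$$P(T_n>\theta_0+r)\le\mathbb E\,p(\theta_0+r),\qquad P(T_n<\theta_0-r)\le\mathbb E\{1-p(\theta_0-r)\}.\tag{A.2}$$

Let $y$ be the local parameter at the end of Step 2. Suppose $q\ge1$, and let $z$ be the starting value in Step 3. Lemma 1, applied at the point $1/2$, gives $\sqrt{A_q}+\sqrt{B_q}\le\sqrt c$ on $[0,1]$. Therefore
$$A_q(z)\le c\,\psi(y)^2=c\,\alpha_0(y),\qquad B_q(z)\le c\{1-\psi(y)\}^2=c\,\beta_0(y).\tag{A.3}$$
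If $c\,\psi(y)^2>1$, the second inequality holds because $z=1$ and $B_q(1)=0$. When $q=0$, (A.3) holds with $p$ and $1-p$ on the left, because $2\psi^2+2(1-\psi)^2\ge1$.

The local parameter before observation $i$ is $\mathcal F_{i-1}$-measurable. We may therefore apply Proposition 2 to the conditional law of $x_i$. Doing so successively at $\theta_0+r$, and using (A.3) between the two parts, gives
$$\mathbb E\,p(\theta_0+r)\le c\,\alpha_{n-q}(0).$$
Since $A_0+B_0=1$, the same argument at $\theta_0-r$ gives $\mathbb E\{1-p(\theta_0-r)\}\le c\,\beta_{n-q}(0)$.

We have $\alpha_j(0)=\beta_j(0)$ and $e^{-y}\psi(y)^2+e^y\{1-\psi(y)\}^2=\frac12\operatorname{sech}y$. By (3.1),
$$\alpha_j(0)=\tfrac14(1+\varepsilon^2)^{-j/2}\,\mathbb E\operatorname{sech}(\ell S_j).$$
Thus $c\,\alpha_{n-q}(0)=U_{n,q}(t)$, and (A.2) proves the bound.

If $t^2\le1/2$, the largest admissible $q$ is $n-1$. Since $\operatorname{sech}\ell=(1+\varepsilon^2)^{-1/2}$,
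$$U_{n,n-1}(t)=\tfrac12(1+t^2/n)^{-n}\to U(t).\tag{A.4}$$
If $t^2>1/2$, the largest admissible $q$ satisfies $q\varepsilon^2\to1/2$. Then $(1+\varepsilon^2)^{-(n+q)/2}\to e^{-(s+1)/2}$, and $\ell S_{n-q}$ converges in law to $\sqrt sZ$. The function $\operatorname{sech}$ is bounded and continuous, so $U_{n,q}(t)\to U(t)$. ∎

### Proof of Theorem 3

Since $\operatorname{sech}y\le2e^{-|y|}$, we have $U_{n,0}\le2D_n$. Together with Theorem 1(i) this proves (i). Part (ii) follows from Theorem 1(i) and (A.4). Part (iii) follows from Theorems 1 and 2 and Proposition 1.

For (iv), let $H=(G^T\Omega^{-1}G)^{-1}$. The scalar sequence $\gamma^THG^T\Omega^{-1}X_i$ has conditional mean $\gamma^T\theta$ and conditional variance at most $\sigma^2$. Its law belongs to $\mathcal M_n$, so the vector risks are at most the scalar ones.

Conversely, let $(X_i')$ have a law in $\mathcal M_n$ with mean $\mu$. Put $e=H\gamma/\sigma^2$ and $X_i=Ge\,X_i'$. The conditional mean is $G\theta$ with $\theta=\mu e$, and $\gamma^T\theta=\mu$. The conditional covariance is at most $\sigma^2Gee^TG^T$. This matrix is at most $\Omega$, because $\sigma^2e^TG^T\Omega^{-1}Ge=1$. The scalar problem is therefore a submodel of the vector problem. ∎

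## Appendix B. Other Technical Details

### A Supporting Line

**Lemma 1.** *If $\varepsilon^2\le1/2$, each $A_k$ is continuous and strictly increasing from $0$ to $1$. If $(k+1)\varepsilon^2\le1/2$, then for $z\in(0,1)$ and $\zeta\in[0,1]$,*
$$w(z)\sqrt{\frac{A_k(\zeta)}{A_k(z)}}+\{1-w(z)\}\sqrt{\frac{B_k(\zeta)}{B_k(z)}}\le1.\tag{B.1}$$

*Proof.* Use $b\in(0,2\varepsilon)$ as the variable, so that $a=2\varepsilon-b$. Put
$$\rho_k=\frac ba\Big(\frac{1+a^2}{1+b^2}\Big)^{k+1}.$$
We have $1/a+1/b\ge2/\varepsilon$ and $\tilde a+\tilde b<2\varepsilon$. Hence, when $(k+1)\varepsilon^2\le1/2$,
$$(\log\rho_k)'=\frac1a+\frac1b-2(k+1)(\tilde a+\tilde b)>\frac2\varepsilon-4(k+1)\varepsilon\ge0 .$$
Since $w/(1-w)=\rho_0$ and $a$ is decreasing, the first assertion follows.

Let $N_1=w/\sqrt{A_k}$ and $N_2=(1-w)/\sqrt{B_k}$. Then $N_1/N_2=\sqrt{\rho_k}$. The identity $w\tilde a=(1-w)\tilde b$ gives
$$w(\log A_k)'+(1-w)(\log B_k)'=2k\{w\tilde a-(1-w)\tilde b\}=0 .$$
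Equivalently, $(\sqrt{B_k})'=-\sqrt{\rho_k}\,(\sqrt{A_k})'$. The derivative in $\zeta$ of the left side of (B.1) therefore has the sign of $\rho_k(z)-\rho_k(\zeta)$. Since $\rho_k$ is increasing, the left side is largest at $\zeta=z$, where it equals one. ∎

### Proof of Proposition 2

*Order in (4.1).* The function $g$ is nondecreasing in $x$. We show that $\bar g$ is nondecreasing in $y$.

For $|\xi|\le1$, $g$ is a convex combination of increasing functions. For $\xi<-1$, put $\lambda=-(1+\xi)/2>0$. Then $g\le1$ and
$$\bar g(y,x)=\psi(y-\ell)\Big(1+\lambda-\lambda\,\frac{\psi(y+\ell)}{\psi(y-\ell)}\Big)_+ .$$
The ratio is nonincreasing because $\log\psi$ is concave. Both factors are thus nonnegative and nondecreasing. The case $\xi>1$ follows from $\bar g(y,x)=1-\bar g(-y,-x)$. At $y=-\infty$ and $y=\infty$ the values are $0$ and $1$. Since $\alpha_j$ is increasing, $y'$ is nondecreasing in $y$ and $x$.

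*Order in (4.2).* Put $x_z=\varepsilon(1-2z)=a-\varepsilon=\varepsilon-b$. Both formulas in (4.2) give $z'=z$ at $x=x_z$. Each is nondecreasing in $x$, so the update is too.

Now fix $x$ and consider those $z\in(0,1)$ with $x\le x_z$. For these, $\nu=x+\varepsilon\le a$, and
$$\frac{\partial}{\partial a}\,\frac{1+a\nu}{1+a^2}=\frac{(\nu-a)-a(1+a\nu)}{(1+a^2)^2}\le0\qquad\text{wherever }1+a\nu\ge0 .$$
As $z$ increases, $a$ decreases and $A_k$ increases. Hence $(u_k)_+$ and $z'$ are nondecreasing in $z$ on this range.

The symmetry $(z,x)\mapsto(1-z,-x)$ handles the range $x\ge x_z$. If both ranges are nonempty, they meet at a point where the two formulas agree. The fixed endpoints $0$ and $1$ also respect the order.

*Reduction to exact means.* Adding a positive constant to $x$ leaves its variance unchanged and cannot decrease $\alpha_j(y')$ or $A_k(z')$. Subtracting one cannot decrease $\beta_j(y')$ or $B_k(z')$. It therefore suffices to treat $\mathbb Ex=-\varepsilon$ and $\mathbb Ex=\varepsilon$.

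*Expectations in (4.1).* For finite $y'$, consider
$$e^{-y'}\,\mathbb E_-f^2+e^{y'}\,\mathbb E_+(1-f)^2$$
over all functions $f$ of the $j$ signs. By (3.1), pointwise minimization gives $f=\psi(y'+\ell S_j)$. Consequently
$$\mathbb E_-f^2=\alpha_j(y')\quad\Longrightarrow\quad\mathbb E_+(1-f)^2\ge\beta_j(y').$$
This also holds at $y'=-\infty$, where $f=0$, and at $y'=\infty$, where $\beta_j=0$.

Take $f=\bar g(y+\ell S_j,x)$. Clipping to $[0,1]$ increases neither $g^2$ nor $(1-g)^2$, so
$$\alpha_j(y')\le\mathbb E_-\,g(y+\ell S_j,x)^2,\qquad\beta_j(y')\le\mathbb E_+\{1-g(y+\ell S_j,x)\}^2 .$$
Both right sides are convex quadratics in $\xi$. If $\mathbb Ex=\pm\varepsilon$ and $\operatorname{Var}x\le1$, then $\mathbb E\xi=\pm\eta$ and $\mathbb E\xi^2\le1$. The expectation of a convex quadratic in $\xi$ is then at most its expectation for a sign of mean $\pm\eta$.

At $\xi=\pm1$ we have $g(y+\ell S_j,x)=\psi(y+\ell S_j\pm\ell)$. Replacing $\xi$ by such a sign thus turns $S_j$ into $S_{j+1}$. This gives the bounds $\alpha_{j+1}(y)$ and $\beta_{j+1}(y)$.

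*Expectations in (4.2).* At $z\in\{0,1\}$, the values $A_k$ and $B_k$ do not depend on $k$, and there is nothing to prove. For $z\in(0,1)$,
$$u_k=\sqrt{A_k(z)}\,\{1+\tilde a(x-x_z)\},\qquad v_k=\sqrt{B_k(z)}\,\{1-\tilde b(x-x_z)\}.$$
Let $N_1,N_2>0$ be as in Lemma 1, evaluated at $z$. The identity $w\tilde a=(1-w)\tilde b$ and (B.1) give
$$N_1u_k+N_2v_k=1\ge N_1\sqrt{A_k(z')}+N_2\sqrt{B_k(z')}.$$
If $x\le x_z$, then $\sqrt{A_k(z')}=(u_k)_+\ge u_k$, and so $\sqrt{B_k(z')}\le v_k$. The case $x\ge x_z$ is symmetric. For every $x$, therefore,
$$A_k(z')\le u_k^2,\qquad B_k(z')\le v_k^2 .$$
If $\mathbb Ex=-\varepsilon$, then
$$\mathbb Eu_k^2=A_k(z)\,\frac{1+a^2\operatorname{Var}x}{(1+a^2)^2}\le A_{k+1}(z).$$
In the same way $\mathbb Ev_k^2\le B_{k+1}(z)$ if $\mathbb Ex=\varepsilon$. ∎

### Proof of Proposition 1

We use Chebyshev's association inequality. Under any probability measure on $\mathbb R$, two functions of $|y|$ that are monotone in the same direction have nonnegative covariance. If the directions are opposite, the covariance is nonpositive. Put
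$$I=\int e^{-h(y)}\,dy=\sqrt{2\pi/e}\,\{2\Phi(1)-1\}+2/e=1.7736\ldots$$

(i) Only $s>0$ needs proof. The ratio of $e^{-1/2}\operatorname{sech}y$ to $e^{-h(y)}$ equals one at zero. It is nondecreasing in $|y|$, because $\min(y,1)\ge\tanh y$ for $y\ge0$. Hence $U\ge L$.

Apply the association inequality under the density $e^{-h}/I$ to this ratio and to $e^{-y^2/(2s)}$. It gives
$$\frac{U(t)}{L(t)}\le\frac{\pi e^{-1/2}}I<1.075 .$$

(ii) Let $f$ be bounded with a Lipschitz derivative. For $s>0$ the heat equation gives
$$-\frac d{ds}\Big\{\tfrac12e^{-s/2}\,\mathbb Ef(\sqrt sZ)\Big\}=\tfrac14e^{-s/2}\,\mathbb E(f-f'')(\sqrt sZ).$$
Regard $L$, $U$ and $\Phi(-t)$ as functions of $s=t^2-1/2$. All three vanish at infinity. Their negative derivatives have the form $\frac14e^{-s/2}\mathbb EK(\sqrt sZ)$, with kernels
$$K_L=(2-y^2)e^{-(1+y^2)/2}\,\mathbf 1_{\{|y|\le1\}},\qquad K_U=2e^{-1/2}\operatorname{sech}^3y,\qquad K_\Phi=\frac{2e^{-1/4}}{\sqrt\pi}\,e^{-y^2}.$$
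The last is checked by direct differentiation. The integrals of the three kernels are $I$, $\pi e^{-1/2}$ and $2e^{-1/4}$.

The ratio $K_L/K_\Phi$ is nonincreasing in $|y|$, because $(2-u)e^{u/2}$ is nonincreasing for $u\ge0$. The association inequality under the density proportional to $K_\Phi$ gives
$$\mathbb EK_L(\sqrt sZ)\ge\tfrac12e^{1/4}I\;\mathbb EK_\Phi(\sqrt sZ).$$
Here $\frac12e^{1/4}I>1.138$. Integrating from $s$ to infinity proves (ii) for $t^2\ge1/2$.

For $t^2\le1/2$, let $\chi(t)=e^{-t^2}/\{2\Phi(-t)\}$ and let $\phi=\Phi'$. Then
$$(\log\chi)'=\phi(t)/\Phi(-t)-2t .$$
This is decreasing, since the normal hazard rate has slope less than one. Thus $\log\chi$ is concave. It vanishes at $0$ and is positive at $1/\sqrt2$, so it is positive between them.

(iii) The derivative $(\log\chi)'$ is positive at $0$. It is negative at $0.62$, where the hazard rate is below $1.235$. At its zero $t_*<0.62$,
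$$\chi(t_*)=\sqrt{2\pi}\,t_*e^{-t_*^2/2}<1.29 .$$
This proves (iii) for $t^2\le1/2$.

For $s\ge0$, let $\Delta(s)=1.3\,\Phi(-t)-U(t)$. Then $\Delta(0)>0$, $\Delta(\infty)=0$, and $\Delta'$ has the sign of
$$J(s)=\mathbb E(K_U-1.3K_\Phi)(\sqrt sZ).$$
The ratio $K_U/K_\Phi$ is log-convex in $y^2$, because $u\mapsto\log\cosh\sqrt u$ is concave. Hence $K_U-1.3K_\Phi$ changes sign at most twice on $(0,\infty)$.

A Laplace transform has no more sign changes than the function transformed (Karlin, 1968). Up to a positive factor, $J$ is a Laplace transform in the variable $y^2$, evaluated at $1/(2s)$. So $J$ changes sign at most twice.

Now $J(0)>0$, because $\sqrt\pi\,e^{-1/4}>1.3$. For large $s$ we have $J(s)<0$, because $\frac\pi2e^{-1/4}<1.3$. There is therefore exactly one change of sign. Thus $\Delta$ first increases and then decreases to zero, and it is nonnegative throughout. ∎

### Evaluation of the Finite-Sample Bound

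The Fourier representation $\operatorname{sech}y=\frac12\int e^{iuy}\operatorname{sech}(\pi u/2)\,du$ gives
$$\mathbb E\operatorname{sech}(\ell S_j)=\tfrac12\int\cos^j(\ell u)\operatorname{sech}(\pi u/2)\,du .$$
For $|\ell u|\le\pi/2$ use $0\le\cos(\ell u)\le e^{-\ell^2u^2/2}$. Elsewhere use $|\cos|\le1$ and $\operatorname{sech}x\le2e^{-|x|}$. This yields
$$\mathbb E\operatorname{sech}(\ell S_j)\le\mathbb E\operatorname{sech}(\ell\sqrt j\,Z)+\frac4\pi\,e^{-\pi^2/(4\ell)}.\tag{B.2}$$
In both finite-sample examples of Section 5 we have $\ell^2(n-q)>3.71$. The right side of (B.2) is below $0.521$, and $(1+\varepsilon^2)^{-(n+q)/2}<0.0953$. Hence $U_{n,q}<0.025$.
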